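# The Epidemic Threshold Is the Computational Threshold for Prevalence Surveillance on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Which $k$ individuals should be tested to learn the most about the size of an outbreak? Mishra et al. formalized this question as TestPrev and left open whether it has algorithms with provable guarantees. We answer this for independent cascades on undirected $n$-node networks of maximum degree $\Delta\ge3$, with a common transmission probability $\lambda$, known seeds, no hop limit, and unit weights and costs. For fixed $\Delta$ and $\lambda$, the answer changes at the epidemic threshold $R_0=\lambda(\Delta-1)=1$.

If $R_0<1$, testing the nodes most likely to be infected is a constant-factor approximation, for every seed set and budget. If $R_0>1$, then with $O(\log n)$ seeds it is NP-hard to tell whether some $k$ tests explain almost all the variance of the outbreak size, or every $k$ tests are almost independent of it. In particular, TestPrev is NP-hard to approximate within $n^c$ for some $c>0$. With one seed, there is an approximation scheme for $R_0\le1$, and the best polynomial-time ratio for $R_0>1$ is $\Theta(\log n)$ unless P = NP.

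## 1 Introduction

A surveillance program tests a few individuals and draws conclusions about a whole outbreak. If the aim is only to detect the outbreak, the objective is submodular, and greedy selection is within a factor $1-1/e$ of optimal however contagious the disease is (Leskovec et al. 2007). Planning a response also requires knowing how large the outbreak is.

For this purpose, Mishra et al. (2026) introduced TestPrev, which asks for a test set $A$ maximizing the mutual information $I(X_A;Z)$ between the test results and the prevalence $Z$. They compared a greedy heuristic with simple baselines, measuring both this information and the remaining spread of $Z$. The first open problem they list is to find algorithms with provable guarantees.

We show that on bounded-degree networks, the guarantee one can have is decided by the parameter that decides whether a large epidemic is possible.

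**Our contributions.** All results concern the model of Section 2, with $\Delta$ and $\lambda$ fixed.

1. For $R_0<1$, the baseline Vulnerable is a constant-factor approximation, both for mutual information and for explained variance. Its ratio for mutual information tends to 1 as the optimum grows (Theorem 1).
2. For every $R_0>1$, with $O(\log n)$ seeds, it is NP-hard to separate networks that have a nearly perfect test set from networks on which every test set is nearly useless (Theorem 2). In the second case the tests are nearly independent of $Z$, so the difficulty is not peculiar to mutual information.
3. For one seed, we give an approximation scheme for $R_0\le1$, and matching logarithmic bounds for $R_0>1$ (Theorem 3).

The resulting approximation ratios for TestPrev are as follows. Lower bounds assume P ≠ NP.

| | $R_0<1$ | $R_0=1$ | $R_0>1$ |
|---|---|---|---|
| One seed | $1+\varepsilon$ | $1+\varepsilon$ | $\Theta(\log n)$ |
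| Any seed set | $O(1)$ | open | at least $n^{c}$ |

Section 5 derives the theorems from lemmas, all of which are proved in the technical supplement.

## 2 Problem Definition

**Disease model.** Fix an integer $\Delta\ge3$ and a rational $\lambda\in(0,1)$, and put $R_0=\lambda(\Delta-1)$. An instance consists of an undirected graph $G=(V,E)$ with $n$ nodes and maximum degree at most $\Delta$, a seed set $S$, and a budget $k\ge1$. We assume that some seed has a non-seed neighbor.

The model is $IC(\lambda,\infty)$. Each edge is independently *live* with probability $\lambda$, and otherwise *dead*. We set $X_v=1$ if a live path joins $v$ to $S$, and $X_v=0$ otherwise. For $B\subseteq V$, let $X_B=(X_v)_{v\in B}$, $Z_B=\sum_{v\in B}X_v$ and $\mu(B)=\mathbb EZ_B$. The prevalence is $Z=Z_V$, and $p_v=\mathbb EX_v$.

**The TestPrev problem.** We consider two criteria:
$$\mathcal M(A)=I(X_A;Z),\qquad \mathcal V(A)=\frac{\operatorname{Var}\mathbb E[Z\mid X_A]}{\operatorname{Var}Z}.$$
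Let $\mathcal M^*$ and $\mathcal V^*$ be their maxima over $|A|\le k$. TestPrev asks for a set attaining $\mathcal M^*$.

**Conventions.** Logarithms written $\log$ have base 2, and $H_2$ is binary entropy. The positive constants $c,C$ depend only on $\Delta$ and $\lambda$, and may change between occurrences. We use the Hellinger distance, $d_H(P,Q)^2=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. Total variation is at most $d_H$, while $d_H^2$ is jointly convex and at most the relative entropy.

We call $X$ *$\delta$-independent of* $Z$ if their joint law is within total variation $\delta$ of $P\otimes\operatorname{Law}(Z)$ for some $P$. This property is preserved when each variable is processed with its own independent randomness.

**Lemma 1.**

(a) Let $\mathcal B$ be an event of probability $\delta$. Then $|I(X;Z)-I(X;Z\mid1_{\mathcal B})|\le H_2(\delta)$. If $(X,Z)=(X',Z')$ outside $\mathcal B$, then
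$$|I(X;Z)-I(X';Z')|\le2H_2(\delta)+\delta\max\{H(Z\mid\mathcal B),H(Z'\mid\mathcal B)\}.$$

(b) If $\xi\sim\operatorname{Bin}(N,p)$ and $D$ is an integer, then $d_H(\xi,\xi+D)^2\le D^2/((N+1)p(1-p))$.

## 3 Related Work

Mishra et al. (2026) give a Set Cover reduction for TestPrev on directed networks with nonuniform weights and costs. Its logarithmic factor concerns violation of the budget, whereas our bounds concern the information obtained. Krause and Guestrin (2005) approximate information gain under a conditional independence assumption, which fails here. Galicza and Pete (2020, 2024) study how much a small set of coordinates reveals about a function of a spin system, in both entropy and variance. Lemma 3(a) is a bound of that kind.

The model for our result is the computational threshold for counting independent sets (Weitz 2006; Sly 2010). Closest in spirit is the threshold of Chen and Mossel (2024) for influence maximization in Ising models with a constant budget. Their hardness comes from estimating marginals. In a cascade, marginals are easy to estimate by simulation for every $\lambda$, so a different source of hardness is needed.

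Our reduction borrows several ideas. Constant-factor hardness of undirected influence maximization is known (Schoenebeck and Tao 2020), and we prove the variant we need. The second-moment analysis of a planted set is standard in detection theory (Arias-Castro et al. 2008; Addario-Berry et al. 2010). We analyze random graphs by the method of Karp (1990). Lemma 7 adapts the sprinkling and cluster-size gap arguments of Alon, Benjamini and Stacey (2004) and Diskin and Krivelevich (2024).

## 4 Analytical Results

**Below the threshold.** The rule Vulnerable is a baseline in Mishra et al. (2026). We implement it by estimating every $p_v$ to within $\lambda/(4n)$ and selecting the $k$ non-seed nodes with the largest estimates, or all of them if there are fewer. By Hoeffding's inequality, $O(n^2\log n)$ simulated cascades give this accuracy with probability at least $1-1/n$.

**Theorem 1.** Suppose $R_0<1$. Vulnerable can be implemented in deterministic polynomial time. On every instance, its output $A$ satisfies
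$$\mathcal M(A)\ge c\,\mathcal M^*,\qquad \mathcal M(A)\ge\mathcal M^*-2\log(1+\mathcal M^*)-C,\qquad \mathcal V(A)\ge c\,\mathcal V^*.$$

**Above the threshold.**

**Theorem 2.** Suppose $R_0>1$. There is $c>0$ such that, for instances with $O(\log n)$ seeds, it is NP-hard to distinguish the following cases.

- **Yes:** some $A$ with $|A|\le k$ has $\mathcal M(A)\ge c\log n$ and $\mathcal V(A)\ge1-n^{-c}$.
- **No:** every $A$ with $|A|\le k$ has $\mathcal M(A)\le n^{-c}$ and $\mathcal V(A)\le n^{-c}$.

Moreover, unless P = NP, no polynomial-time algorithm finds on every Yes instance a set of at most $k$ nodes for which either criterion exceeds $n^{-c}$.

Since $\mathcal M\le\log n$, the Yes case has the largest possible order of information.

**A single seed.** An outbreak with one seed dies immediately with constant probability. One test then carries a constant amount of information, which limits the possible gap.

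**Theorem 3.** Consider instances of TestPrev with one seed.

(a) If $R_0\le1$, there is a polynomial-time $(1+\varepsilon)$-approximation for every fixed $\varepsilon>0$.

(b) If $R_0>1$, there is a polynomial-time $C\log n$-approximation, and approximation within $c\log n$ is NP-hard.

## 5 Our Approach

**Overview.** Below the threshold, we relate the information in a test set to the expected number of cases it contains. Above the threshold, we amplify a constant Max-Cut gap through a statistical detection threshold. We then simulate the resulting network with degree at most $\Delta$ and the single probability $\lambda$.

### 5.1 Below the Threshold

Assume $R_0<1$. Let $U=V\setminus S$, let $F\subseteq U$ consist of the neighbors of seeds, and put $s=|F|$. Testing a seed is useless, so we consider only $A\subseteq U$.

Let $K_v$ be the *cluster* of $v$, its live component in $G[U]$. Comparison with a subcritical branching process gives
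$$\Pr(|K_v|>j)\le Ce^{-cj},\tag{1}$$
in $G$ and in all its subgraphs. Thus $\chi=\max_v\mathbb E|K_v|\le C$ and $\lambda s\le\mu(U)\le\chi s$. The assumption $R_0<1$ is used only through (1).

**Lemma 2.** For $A\subseteq U$, let $\Lambda(A)=\log\dfrac{1+\mu(U)}{1+\mu(U\setminus A)}$. Then
$$\left|\mathcal M(A)-\tfrac12\Lambda(A)\right|\le\log(2+\Lambda(A))+C.$$

Small budgets need a multiplicative estimate.

**Lemma 3.** There is $c_0>0$ such that the following hold for $A\subseteq U$.

(a) $\mathcal V(A)\le C|A|/s$. If $|A|\le c_0s$, then also $\mathcal M(A)\le C|A|/s$.

(b) If $p_v\ge\lambda/2$ for all $v\in A$, then $\mathcal M(A)$ and $\mathcal V(A)$ are at least $c|A|/s$.

**Proof of Theorem 1.** To estimate $p_v$ deterministically, follow every branch of an exploration of $K_v$ and its edges to seeds, stopping after $C\log n$ edges. By (1), this gives the required accuracy.

Every node of $F$ has $p_v\ge\lambda$, so the first $\min\{k,s\}$ selected nodes have $p_v\ge\lambda/2$. Both criteria are monotone in $A$, so Lemma 3(b) bounds both below by $c\min\{k/s,1\}$. Lemma 3(a) now proves the claim for $\mathcal V$, and the first claim for $\mathcal M$ when $k\le c_0s$.

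Let $A^*$ attain $\mathcal M^*$. The selection rule gives $\mu(U\setminus A)\le\mu(U\setminus A^*)+1$, and hence $\Lambda(A^*)\le\Lambda(A)+1$. Lemma 2 gives $2+\Lambda(A)\le C(1+\mathcal M(A))$. Applying that lemma to both sets yields
$$\mathcal M^*\le\mathcal M(A)+2\log(1+\mathcal M(A))+C.$$
This implies the additive claim. For $k>c_0s$ we have $\mathcal M(A)\ge c$, so it also implies the multiplicative claim. ∎

### 5.2 Above the Threshold

We reduce from Max-Cut. By the PCP theorem and the reductions to cubic graphs (Arora et al. 1998; Alimonti and Kann 2000), the following problem is NP-hard for some rational $\gamma\in(0,1)$. The input is a 3-regular graph $G_0$ on $m$ nodes and a multiple $b\in[0,3/2]$ of $\gamma$. One must distinguish a maximum cut of at least $(b+\gamma)m$ edges (Yes) from one of at most $bm$ edges (No).

Since $b$ has finitely many values, we treat it as a constant. By taking an even number of disjoint copies, we may assume that $m$ is large and that the Yes cut is a bisection.

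**A detection threshold.** Let $q$ be prime. A *line* is one of the $q^2$ non-vertical lines of $\mathbb F_q^2$. Give the lines independent variables $Y_L\sim\operatorname{Poi}(y/q^2)$, put $Y=\sum_LY_L$, and call $L$ *active* if $Y_L>0$. Each point $x$ has a *sensitivity* $f_x\in[0,1]$. Given the $Y_L$, we observe independent counts
$$N_x\sim\operatorname{Poi}\Big(\frac tq\,f_x\Big(1+\sum_{L\ni x}Y_L\Big)\Big).$$

**Lemma 4.** Fix $0<f_0<f_1\le1$. There are rationals $\alpha\in(0,1/10]$ and $\beta>0$ such that the following hold for large $q$, with $y=\lceil q^\alpha\rceil$ and $t=\lceil\beta\ln q\rceil$.

(a) If the average sensitivity is at most $f_0$, then $(N_x)_x$ is $y^{-4}$-independent of $Y$.

(b) Suppose $f\in[f_1,1]$ and every line has average sensitivity within $q^{-1/3}$ of $f$. Then a rule that uses only $f$ and the indicators $1[N_x>0]$ outputs $Y$ with probability at least $1-y^{-4}$.

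**Imperfect tests.** In a bounded-degree network, any non-seed node escapes infection with constant probability, however large the outbreak around it. Our intermediate problem must therefore allow false negatives.

A *panel* of size $k$ is a list of nodes $v_1,\dots,v_k$, possibly with repeats, together with random bits $\zeta_1,\dots,\zeta_k$. The bits are independent of the live edges, and the families of bits at different nodes are mutually independent. The *output* is $\mathcal O=(\zeta_iX_{v_i})_i$.

- A panel is *$\vartheta$-bounded* if each non-seed node listed $j$ times has probability at most $1-(1-\vartheta)^j$ of having a bit equal to 1.
- A panel is *$\vartheta$-uniform on* $A^0$ if it lists exactly the nodes of $A^0$, once each, with bits of mean $\vartheta$.

**A network for the detection problem.** In the next lemma, each point becomes a copy of $G_0$, and a larger cut gives higher sensitivity. Each line becomes a barely supercritical population. An outbreak in such a population dominates the prevalence, but is too sparse for $k$ tests to find directly.

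**Lemma 5.** Fix $\theta\in(0,1)$. From $(G_0,b)$ one can construct in polynomial time an undirected network $\mathcal N$ with $n_0$ nodes, one seed and edge-dependent probabilities, and a budget $k\le n_0$. Let $Z^0$ be its prevalence. There are $W\ge1$ and a variable $Y\sim\operatorname{Poi}(y)$ coupled to the cascade, with $n_0^{\Omega(1)}\le y\le n_0^{1/4}$, such that the following hold.

(a) $\mathbb E(Z^0/W-Y)^2=O(1)$.

(b) In the Yes case there is a set $A^0$ of $k$ non-seed nodes such that the output of any $(\theta+o(1))$-uniform panel on $A^0$ determines $Y$ with error probability $O(y^{-4})$.

(c) The node list of any $(\theta+o(1))$-bounded panel of size at most $k$ yields, in polynomial time, a family of cuts of $G_0$. If none has more than $bm$ edges, the output is $O(y^{-4})$-independent of $Z^0$.

**Simulation with bounded degree.** Assume $R_0>1$. Let $\theta\in(0,1)$ be the probability that a node of the infinite $\Delta$-regular tree lies in an infinite live component.

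**Lemma 6.** Let $\mathcal N$ be an undirected network with $n_0$ nodes, one seed and prevalence $Z^0$, whose edge probabilities can be computed to within $n_0^{-6}$ in polynomial time. One can construct in deterministic polynomial time a graph $G$ of maximum degree $\Delta$, with either one seed or $O(\log n_0)$ seeds, as desired. There are a number $w$ with $n\le Cn_0w$ and an event $\mathcal E$ such that the following hold under $IC(\lambda,\infty)$.

(a) With one seed, $\Pr(\mathcal E)\ge c$ and $\mathbb E[Z\mid\mathcal E^c]\le C$. With $O(\log n_0)$ seeds, $\Pr(\mathcal E)\ge1-n_0^{-2}$.

(b) Each $A\subseteq V(G)$ with $|A|\le n_0$ has an associated $(\theta+o(1))$-bounded panel of size $|A|$ on $\mathcal N$, whose node list is computable in polynomial time. Given $\mathcal E$, the law of $(X_A,Z)$ is within total variation $O(n_0^{-2})$ of that of $(\mathcal O,Z^*)$. Here $Z^*$ is generated from $Z^0$ and independent randomness, and $|Z^*/w-Z^0|\le1$ with probability $1-O(n_0^{-2})$.

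(c) For every set $A^0$ of non-seed nodes of $\mathcal N$, the panel of some $A$ is $(\theta+o(1))$-uniform on $A^0$.

**Proof of Theorem 2.** Apply Lemma 5, and then Lemma 6 with $O(\log n_0)$ seeds. Then $y=n^{\Omega(1)}$, and removing the conditioning on $\mathcal E$ costs only $O(n_0^{-2})$.

For a given $A$, couple the two cascades by Lemma 6(b), and put $\bar Z=Z/(wW)$. Both $Z/w$ and $Z^0$ are at most $Cn_0$, so $\mathbb E(Z/w-Z^0)^2\le C$. Therefore
$$\mathbb E(\bar Z-Y)^2\le C,\qquad \operatorname{Var}\bar Z\ge y/2.\tag{2}$$

*Yes case.* Lemmas 5(b) and 6(c) give a set $A$ and an integer estimate $\hat Y(X_A)\in[0,2y]$ with $\Pr(\hat Y\ne Y)=O(y^{-4})$. By Cauchy–Schwarz, $\mathbb E(\hat Y-Y)^2\le C$. With (2), this gives $\mathcal V(A)\ge1-C/y$. An integer variable with bounded second moment has bounded entropy, so
$$\mathcal M(A)\ge I(\hat Y;Z)\ge H(Y)-H(Y-\hat Y)-H(\hat Y-\lfloor\bar Z\rfloor)\ge\tfrac12\log y-C.$$

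*Sets that yield no large cut.* Suppose $|A|\le k$ and the panel of $A$ yields no cut with more than $bm$ edges. By Lemmas 5(c) and 6(b), $X_A$ is $O(y^{-4})$-independent of $Z$. Lemma 1(a) gives $\mathcal M(A)=O(y^{-4}\log n)$.

Put $Z'=\min\{\bar Z,2y\}$ and $g=\mathbb E[Z'\mid X_A]$. Both lie in $[0,2y]$, so $\operatorname{Var}g=\operatorname{Cov}(g,Z')=O(y^{-2})$. By (2) and the Poisson tail bound, $\mathbb E(\bar Z-Z')^2\le C$. Hence $\operatorname{Var}\mathbb E[\bar Z\mid X_A]\le C$, and $\mathcal V(A)\le C/y$.

In the No case these bounds apply to every $A$, which proves the gap. In the Yes case, any set that violates one of them yields a cut with more than $bm$ edges. This can be checked in polynomial time, which proves the last assertion. ∎

### 5.3 A Single Seed

**Proof of Theorem 3.** Let $v$ be a neighbor of the seed. The events $\{X_v=1\}$ and $\{Z=1\}$ are disjoint, with probabilities at least $\lambda$ and $(1-\lambda)^\Delta$. Pinsker's inequality gives $\mathcal M(\{v\})\ge c$. Since $\mathcal M^*\le\log n$, this is a $C\log n$-approximation.

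(a) For $R_0\le1$, comparison with a critical branching process gives $\Pr(Z>r)\le C/\sqrt r$. Let $(X',Z')$ be the cascade restricted to the ball of radius $r$ about the seed. It agrees with $(X,Z)$ outside $\mathcal B=\{Z>r\}$.

Comparing with the distribution $1/(z(z+1))$ on the positive integers gives
$$\Pr(\mathcal B)\,H(Z\mid\mathcal B)\le\mathbb E[\log(Z(Z+1));\mathcal B].$$
The same bound holds for $Z'\le Z$, and it tends to zero as $r\to\infty$, uniformly over instances. By Lemma 1(a), a constant radius preserves every $\mathcal M(A)$ to any prescribed additive accuracy. As $\mathcal M^*\ge c$, exhaustive search within this ball gives the approximation scheme.

(b) Use Lemma 6 with one seed. The proof of Theorem 2 applies conditionally on $\mathcal E$, and $H(Z\mid\mathcal E^c)\le C$ by Lemma 6(a). By Lemma 1(a), the Yes case has $\mathcal M^*\ge\Pr(\mathcal E)(\frac12\log y-C)-1\ge c\log n$. Every set that yields no cut with more than $bm$ edges has $\mathcal M(A)\le C$. ∎

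## 6 Conclusions

In the model studied here, a simple testing rule has a constant-factor guarantee below the epidemic threshold, and no efficient rule has one above it unless P = NP. Outbreak detection has no such transition.

The hardness is a worst-case statement, and we have not optimized its exponent. We leave open the critical case with many seeds, and whether an approximation scheme exists below the threshold for arbitrary seed sets. Our theorems do not cover random sources or hop limits.

---

# Technical Supplement

## Additional details for Section 2

**Proof of Lemma 1.** (a) Expanding $I(X,1_{\mathcal B};Z)$ in both orders gives the first bound. The two conditional informations receive the same contribution from $\mathcal B^c$. Each contribution from $\mathcal B$ lies between zero and $\delta$ times the corresponding entropy. This gives the second bound.

(b) Let $b_N$ be the binomial mass function. Then
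$$b_N(j-1)-b_N(j)=b_{N+1}(j)\,\frac{j-(N+1)p}{(N+1)p(1-p)},\qquad b_N(j-1)+b_N(j)\ge b_{N+1}(j).$$
Summing $(\sqrt a-\sqrt{a'})^2\le(a-a')^2/(a+a')$ proves the case $D=1$. The triangle inequality gives the rest. ∎

## Additional details for Section 5.1

**Coins.** Let $J\subseteq U$ be an independent set, and designate one neighbor of each $v\in J$. We may sample the edges at these nodes as follows. Independently, with probability
$$\kappa=2\min\{\lambda,1-\lambda\}(1-\lambda)^{\Delta-1},$$
declare $v$ a *coin*. Its designated edge is then decided by a fair toss, and its other edges are dead. Otherwise sample its edges from the residual distribution that makes their overall law correct.

Suppose the designated neighbors are already known to be infected, and there are $N$ coins. Given everything except the tosses, all other nodes have fixed states, and $Z$ is a constant plus $\operatorname{Bin}(N,1/2)$.

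**Proof of Lemma 2.** Put $B=U\setminus A$, $\nu=1+\mu(B)$ and $t=2+\Lambda(A)$. We show that
$$\left|H(Z\mid X_A)-\tfrac12\log\nu\right|\le\log t+C.\tag{3}$$
Applying (3) to $\varnothing$ and to $A$ proves the lemma.

*Upper bound.* Given $K_u$ and its incident edges, a node $v\notin K_u$ is infected with probability at most $p_v$. Hence $\operatorname{Cov}(X_u,X_v)\le\mathbb E[X_u;v\in K_u]$. Every infected cluster meets $F$, so for every $j$,
$$\operatorname{Var}Z_B\le\sum_{u\in B}\mathbb E[X_u|K_u|]\le j\mu(B)+\sum_{f\in F}\mathbb E[|K_f|^2;|K_f|>j]\le j\mu(B)+Cse^{-cj}.\tag{4}$$
Taking $j=Ct$ gives $\operatorname{Var}Z_B\le C\nu t$. An integer variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+1/12))$. Since $H(Z\mid X_A)\le H(Z_B)$, the upper bound follows.

*Lower bound.* Let $\mathcal I$ be the set infected in $G-B$, seeds included. Let $T$ count its nodes that have a neighbor in $B$. Each such node infects a given neighbor in $B$ with probability at least $\lambda$, so $\mathbb ET\le\Delta\mu(B)/\lambda$.

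Conversely, every infected node of $B$ is joined to a neighbor of $\mathcal I$ in $B$ by a live path avoiding $\mathcal I$. Edges not touching $\mathcal I$ are unaffected by conditioning on it, so $\mu(B)\le\Delta\chi\,\mathbb ET$. Inequality (4), applied in $G-B$, gives $\operatorname{Var}T\le C\nu t$.

Given the edges of $G-B$, choose an independent set $J\subseteq B$ of at least $T/(\Delta(\Delta+1))$ neighbors of $\mathcal I$, with designated neighbors in $\mathcal I$. The number of coins is $N\sim\operatorname{Bin}(|J|,\kappa)$. We have $H(\operatorname{Bin}(j,1/2))\ge\frac12\log(1+j)$ and $\mathbb E[(1+N)^{-1}\mid J]\le(\kappa(1+|J|))^{-1}$. By Jensen's inequality,
$$H(Z\mid X_A)\ge\tfrac12\mathbb E\log(1+T)-C.$$
If $\nu\le t^2$, the lower bound in (3) is trivial. Otherwise $\mathbb ET\ge c\nu$, and Chebyshev's inequality gives $\Pr(T<\mathbb ET/2)\le Ct/\nu\le C/\sqrt\nu$. Hence $\mathbb E\log(1+T)\ge\log\nu-C$. ∎

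**Proof of Lemma 3.** Write $a=|A|\ge1$. Reveal the clusters of the nodes of $A$ one after another, including all incident edges. Let $\mathcal F_A$ be the record, which determines $X_A$. Given the past, each new cluster $K$ satisfies (1).

Deleting $K$ from the unexplored graph lowers its expected number of cases in any set $B$ by at most $\chi|K|$, while $K$ itself contributes at most $|K|$ cases. Revealing $K$ therefore changes the conditional mean of $Z_B$ by at most $\chi|K|$. Burkholder's inequality gives
$$\big\|\mathbb E[Z_B\mid\mathcal F_A]-\mathbb EZ_B\big\|_4\le C\sqrt a.\tag{5}$$
In particular, $\|Z_A-\mathbb EZ_A\|_4\le C\sqrt a$. Exploring from $F$ gives $\|Z-\mathbb EZ\|_4\le C\sqrt s$.

By Harris's inequality, all covariances between node states are nonnegative. Also $p_v\le1-(1-\lambda)^\Delta$ on $U$. Thus $\operatorname{Var}Z\ge cs$, and (5) proves the bound on $\mathcal V$ in (a).

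*Part (b).* Here $\operatorname{Cov}(Z_A,Z)\ge\operatorname{Var}Z_A\ge ca$. So the correlation $\rho$ of $Z_A$ and $Z$ satisfies $\rho^2\ge ca/s$, and $\mathcal V(A)\ge\rho^2$.

Let $g$ be the product of their standardizations, $P$ their joint law, and $Q$ the product of their marginals. The fourth-moment bounds give
$$\rho=\mathbb E_Pg-\mathbb E_Qg\le d_H(P,Q)\sqrt{2\mathbb E_Pg^2+2\mathbb E_Qg^2}\le C\,d_H(P,Q).$$
Hence $\mathcal M(A)\ge I(Z_A;Z)\ge d_H(P,Q)^2\ge ca/s$.

*The information bound in (a).* Run the exploration one edge at a time. By the chain rule, $\mathcal M(A)$ is at most the expected sum, over the steps, of the conditional information that the queried edge gives about $Z$.

Fix the past before step $i$. Let $P_0$ and $P_1$ be the laws of $Z$ when the next edge is dead and live. Bounding relative entropy by chi-square divergence, this step contributes at most
$$C\sum_z\frac{(P_1(z)-P_0(z))^2}{P_1(z)+P_0(z)}\le C\,d_H(P_0,P_1)^2.$$

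Fix an independent set $J\subseteq F$ with $|J|\ge s/(\Delta+1)$, with seeds as designated neighbors. If $i\le|J|/2$, at least half of $J$ is untouched by the first $i$ edges. Among those nodes there are at least $cs$ coins, except with probability $C/s$.

Couple $P_0$ and $P_1$ by using the same other edges. The resulting difference $D$ in prevalence does not depend on the tosses. Lemma 1(b) and joint convexity give
$$d_H(P_0,P_1)^2\le C\big(1+\mathbb E[D^2\mid\text{past}]\big)/s.$$
When the edge is live, $D$ is at most the final size of the cluster $K$ being explored. Hence $\mathbb E[D^2\mid\text{past}]\le\lambda^{-1}\mathbb E[|K|^2\mid\text{past}]$. Exploring $K$ takes at most $\Delta|K|$ steps, so by (1) all steps with $i\le|J|/2$ contribute at most $Ca/s$.

The number of steps is stochastically dominated by a sum $\tau$ of $a$ independent variables of bounded mean and variance. Choose $c_0$ so that $a\le c_0s$ implies $\mathbb E\tau\le|J|/4$. Each later step contributes at most one bit, for a total of at most
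$$\mathbb E(\tau-|J|/2)_+\le4\operatorname{Var}\tau/|J|\le Ca/s.\qquad∎$$

## Additional details for Section 5.2

### The detection threshold

**Proof of Lemma 4.** Put $\psi(u)=u\ln u-u+1$. Choose $\beta$ and $\varepsilon\in(0,1/2)$ with
$$(f_0+\varepsilon)\beta\psi(2)<2-2\varepsilon,\qquad f_1\beta\psi(2-\varepsilon)>2.$$
We prove both parts with error $O(yq^{-c})$, where $c>0$ may depend on $f_0,f_1$ but not on $\alpha\le1/10$. Taking $\alpha<c/5$ then suffices. Write $N_L=\sum_{x\in L}N_x$ and $\tau_L=(t/q)\sum_{x\in L}f_x$.

(a) Let $P_j$ be the law of the counts given $Y=j$. It is obtained from $P_0$ by adding the independent contributions of $j$ uniformly random lines. Hence $d_{TV}(P_j,P_0)\le j\,d_{TV}(P_1,P_0)$, and it suffices to show $d_{TV}(P_1,P_0)=O(q^{-c})$.

Planting $L$ has likelihood ratio $\Phi_L=2^{N_L}e^{-\tau_L}$ with respect to $P_0$, and $dP_1/dP_0=\Phi=q^{-2}\sum_L\Phi_L$. Distinct lines share at most one point, so $\mathbb E_0\Phi_L\Phi_{L'}\le e^{t/q}$.

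The points of a random line in different columns are pairwise independent. By Chebyshev's inequality, all but an $O(1/q)$ fraction of lines have $\tau_L\le(f_0+\varepsilon)t$. When such a line is planted, $N_L\sim\operatorname{Poi}(2\tau_L)$, and $\ln\Phi_L$ has mean $\tau_L\psi(2)\le(2-2\varepsilon)\ln q$. A Chernoff bound shows that then $\Phi_L>q^{2-\varepsilon}$ with probability at most $q^{-c}$.

Put $\tilde\Phi=q^{-2}\sum_L\Phi_L1[\Phi_L\le q^{2-\varepsilon}]$. The preceding bounds give
$$\mathbb E_0\tilde\Phi\ge1-O(q^{-c}),\qquad\mathbb E_0\tilde\Phi^2\le q^{-\varepsilon}+e^{t/q}.$$
Therefore $\mathbb E_0|\Phi-1|\le\mathbb E_0(\Phi-\tilde\Phi)+\|\tilde\Phi-1\|_2=O(q^{-c})$, after decreasing $c$.

(b) Output the number of lines with at least $(2-\varepsilon)tf$ nonzero counts. Except with probability $O(1/q)$, we have $Y\le2y$ and all $Y_L\le1$. Condition on such values.

For an inactive line, $N_L$ has mean $tf+o(1)$. It reaches the threshold with probability at most $\exp(-tf\psi(2-\varepsilon)+o(1))\le q^{-2-c}$. For an active line, the mean is $2tf+o(1)$, and $N_L$ falls below the threshold with probability at most $q^{-c}$. Finally, the probability that some point of an active line has count at least 2 is $O(y^3t^2/q)$. A union bound completes the proof. ∎

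### The intermediate network

**Proof of Lemma 5.** Choose a positive rational $\pi\le\theta^2\gamma/24$, and put
$$\sigma(\vartheta)=\vartheta+3\pi\vartheta(1-\vartheta),\qquad f_*=\sigma(\theta)/2+\pi\theta^2b.$$
Apply Lemma 4 with $f_0=f_*+7\pi^2$ and $f_1=f_*+17\pi^2$, for a prime $q\in[m^{1/10},2m^{1/10}]$.

Put $M=m^{30}$ and $\eta=m^{-2}$. Let $W/M$ be the positive zero of $\phi(u)=1-e^{-(1+\eta)u}-u$, so that $W\sim2m^{28}$.

*Construction.* An edge of *rate* $\rho$ has probability $1-e^{-\rho}$. We regard it as carrying $\operatorname{Poi}(\rho)$ *contacts*, and as live if it carries any. Besides the seed $o$, the network has the following parts.

1. For each point $x$, a *site* $G_x$, which is a copy of $G_0$ with edge probability $\pi$. Each site node is joined to $o$ at rate $t/(qm)$.
2. For each line $L$, a *reservoir*, which is a complete graph on $M$ nodes with edge rate $(1+\eta)/M$. Each of its nodes is joined to $o$ at rate $y/(q^2W)$, and to every node of every site on $L$ at rate $t/(qmW)$.
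3. A set of $m^{18}$ leaves, each joined to $o$ with probability $1/2$.

The budget is $k=q^2m/2$. Clusters below are live components inside a single site or reservoir.

*Step 1: reservoirs.* We claim that, except with probability $e^{-cm}$, each reservoir has one *giant* cluster, of size $T_L\in[W-m^{17},W+m^{17}]$, and that its other clusters are *small*, with at most $m^5$ nodes.

By the usual breadth-first exploration, the probability that a given node has a cluster of size $j$ is at most
$$\Pr\big(\operatorname{Bin}(M-1,1-e^{-(1+\eta)j/M})=j-1\big).$$
Since $\phi''\le-1/3$ on $[0,1]$, we have $|\phi(u)|\ge u|u-W/M|/6$. The binomial mean is thus at most $2j$, and differs from $j-1$ by at least $j|j-W|/(6M)-1$. If $j>m^5$ and $|j-W|>m^{17}$, Chernoff's bound gives probability at most $e^{-cm}$.

After a giant is removed, the remaining random graph has mean degree at most $1-\eta/2$. It has a cluster larger than $m^5$ with probability at most $Me^{-c\eta^2m^5}$, which gives uniqueness. While at most $2m^8$ nodes have been found, each new exploration dominates a binomial branching process of mean $1+\eta/2$, so it passes size $m^5$ with probability at least $c\eta$. Making $m^3$ attempts gives existence.

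*Step 2: the course of the outbreak.* Each reservoir node has total rate at most $2t/W$ to nodes outside its reservoir. So, except with probability $e^{-cm}$, at most $m^3$ contacts leave the reservoirs. Except with probability $m^{-1/2}$, the following also hold.

- No small cluster has two outside contacts. The union bound is $q^2Mm^5(2t/W)^2$.
- No site cluster has two contacts in total with $o$ and the giants. Each site node has rate at most $3t/m$ to these, and its expected cluster size is at most $1+6\pi$. The union bound is $O(q^2t^2/m)$.
- The numbers of contacts from the giants to $o$ and to the site nodes equal *nominal* Poisson variables, with the means they would have if every $T_L$ were $W$. We take the nominal variables independent of the reservoirs. The coupling fails with probability $O(q^2tm^{17}/W)$.

Let $Y_L\sim\operatorname{Poi}(y/q^2)$ be the nominal number of contacts between $o$ and the giant of $L$, and put $Y=\sum_LY_L$. On these events, the giant of $L$ is infected exactly when $L$ is active. A site cluster is infected exactly when it has a contact with $o$ or with an infected giant. At most $m^8$ nodes of small clusters are infected.

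If $Y'$ is the number of active lines, then $|Z^0-WY'|\le W$ on these events. Also $\mathbb E(Y-Y')^2=O(1)$. Outside an event of probability $e^{-cm}$, both $Z^0/W$ and $Y$ are $O(q^2)$. Since $q^4m^{-1/2}=o(1)$, part (a) follows.

*Step 3: sensitivities.* Fix a $\vartheta$-bounded panel of size at most $k$, with $\vartheta=\theta+o(1)$. Call a site node *covered* if its cluster contains a node with a bit equal to 1. Let $f_x$ be the covered fraction of $G_x$. The $f_x$ are mutually independent, and independent of all contacts.

Let $g_v$ be the probability that $v$ has a bit equal to 1. Counting paths of length one and two gives
$$\Big|\Pr(v\text{ covered})-g_v-\pi(1-g_v)\sum_{u\sim v}g_u\Big|\le6\pi^2,$$
where the sum is over neighbors in the site. Let $A_x$ be the set of listed nodes in $G_x$. If $g=\vartheta1_{A_x}$, then summing and using 3-regularity gives
$$\big|m\,\mathbb Ef_x-\sigma(\vartheta)|A_x|-\pi\vartheta^2\operatorname{cut}(A_x)\big|\le6\pi^2m.\tag{6}$$

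In general, a node listed $j\ge1$ times has $g_v\le\vartheta+(j-1)\vartheta(1-\vartheta)$. The quantity $m\,\mathbb Ef_x$ is increasing in each $g_v$, with derivative at most $1+6\pi$. Each repeat therefore adds at most $(1+6\pi)\vartheta(1-\vartheta)\le\sigma(\vartheta)$. If $k_x$ entries of the panel lie in $G_x$, then
$$m\,\mathbb Ef_x\le\sigma(\vartheta)k_x+\pi\vartheta^2\operatorname{cut}(A_x)+6\pi^2m.\tag{7}$$

Condition on the bits and the site edges. Let $N_x$ count the contacts from $o$, and the nominal contacts from the giants of active lines, to the covered nodes of $G_x$. These counts follow the model of Lemma 4, up to the event that some $Y_L\ge2$, which has probability at most $y^2/q^2\le y^{-4}$. Given the counts, the contacts land independently and uniformly on the covered nodes of their sites.

Thus, up to probability $O(y^{-4})$, the results of the site tests are generated from $(N_x)_x$ and independent randomness. Some test in $G_x$ is positive exactly when $N_x>0$.

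*Step 4: part (b).* Let $A^0$ consist of one side of the large bisection in every site. The $f_x$ are identically distributed, and by (6) their mean $f$ is at least $f_*+18\pi^2-o(1)\ge f_1$. By Hoeffding's inequality, every line average is within $q^{-1/3}$ of $f$, except with probability $q^{-\omega(1)}$. Lemma 4(b) applies.

*Step 5: part (c).* The cuts are those defined by the sets $A_x$. Suppose none exceeds $bm$. By (7) and Hoeffding's inequality, the average sensitivity is at most $f_0$, except with probability $q^{-\omega(1)}$. By Lemma 4(a), the site results are $O(y^{-4})$-independent of $Y$.

By symmetry, a given reservoir node lies in the giant, or in a small cluster with an outside contact, with probability $O(m^{-2})$. All reservoir tests are therefore negative, except with probability $O(km^{-2})=O(m^{-4/5})$. Tests on $o$ and on leaves are independent of the sites and reservoirs.

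Let $\xi$ count the infected untested leaves. On the events of Step 2,
$$Z^0=\sum_{L\text{ active}}T_L+\xi+D,\qquad0\le D\le2m^8,$$
and $\xi$ is independent of the other terms and of the output. By Lemma 1(b), dropping $D$ changes the joint law by $O(1/m)$. The $T_L$ are identically distributed, mutually independent, and independent of the nominal variables. So, up to the event that some $Y_L\ge2$, what remains is generated from $Y$ and independent randomness. This proves (c). ∎

### Simulation with bounded degree

We will replace each node of $\mathcal N$ by a copy of the following graph. Here $K_v$ is the live component of $v$ within that graph.

**Lemma 7.** Let $R_0>1$, let $P$ be large, and let $r=\Theta(\log P)$. In time polynomial in $P$ one can construct a graph $Q$ with $h=(1+o(1))P\Delta^{5r}$ nodes and maximum degree $\Delta$. It has $P$ *ports* of degree $\Delta-1$, at mutual distance greater than $4r$. With $\ell=\lceil\exp((\ln h)^{1/3})\rceil$, the following hold.

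(a) $\Pr(j<|K_v|\le2\ell)\le Ce^{-cj}$ for all $v$ and $j$.

(b) $c\le\Pr(|K_v|>r)\le\theta+o(1)$ for all $v$, and this probability is $\theta+o(1)$ for some $v$.

(c) Except with probability $h^{-\omega(1)}$, exactly one cluster has more than $\ell$ nodes.

**Proof.** Paredes (2020, Theorem 1.12) constructs in deterministic polynomial time a $\Delta$-regular graph of any prescribed order, up to a factor $1+o(1)$, with girth $\Omega(\sqrt{\log h})$ and second eigenvalue at most $2\sqrt{\Delta-1}+0.1<\Delta$. In this graph, every set $B$ of at most half the nodes has at least $c|B|$ boundary edges.

Greedily choose $P+1$ edges at mutual distance greater than $4r$. Delete $P$ of them, and make one end of each deleted edge a port. A connected set of $j$ nodes touches at most $1+j/(2r)$ deleted edges.

(a) A graph of average degree $d\ge2$ and girth $g$ has at least $(d-1)^{g/2-1}$ nodes (Alon, Hoory and Linial 2002). So any $j\le2\ell$ nodes span at most $(1+o(1))j$ edges. If they are connected, they have at least $(\Delta-2-o(1))j-2$ boundary edges in $Q$.

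Fix $\lambda_0\in(1/(\Delta-1),\lambda)$, and allow any edge probabilities that are at least $\lambda_0$. Explore from a connected set $B$, querying only edges to unreached nodes. Suppose the exploration ends with exactly $j\le2\ell$ nodes. It has then had fewer than $j$ successes, and it has failed on every boundary edge. So the first $(\Delta-1-o(1))j-3$ trials, extended by fresh trials if necessary, contain fewer than $j$ successes. Chernoff's bound gives
$$\Pr(\text{the clusters meeting }B\text{ have total size }j)\le Ce^{-cj},\qquad j\le2\ell.\tag{8}$$
Taking $B=\{v\}$ and summing proves (a).

(b) The upper bound follows by comparison with the tree. For $j=\lceil\ln\ln h\rceil$, every ball of radius $j$ is a ball of the tree with at most one branch removed. Hence $\Pr(|K_v|>j)\ge c$. This probability is at least $\theta$ at an end of the chosen edge that was not deleted. Now apply (a).

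(c) First sample edges with probability $\lambda_0$, and call a cluster *big* if it has more than $2\ell$ nodes. A ball of radius $\rho=\lceil10\ln\ln h\rceil$ has between $\ln^2h$ and $(\ln h)^{O(1)}$ nodes. By (8), except with probability $h^{-\omega(1)}$, the clusters meeting each such ball have total size above $2\ell$, and no cluster has size in $[\ln^2h,2\ell]$. Every node is then within distance $\rho$ of a big cluster. Breadth-first search from the big clusters partitions $Q$ into connected cells, one for each.

Now make each dead edge live with probability $(\lambda-\lambda_0)/(1-\lambda_0)$. Consider a union of $j\ge1$ cells that contains at most half the nodes. Deleted edges account for a vanishing fraction of its original boundary, so it has at least $cj\ell$ boundary edges. Each extends to a path of length at most $2\rho+1$ between a big cluster inside and one outside. At least $j\ell/(\ln h)^{O(1)}$ of these paths can be chosen edge-disjoint. The probability that none becomes live is at most $\exp(-j\ell/(\ln h)^{O(1)})$. There are at most $h^j$ such unions, so all big clusters merge, except with probability $h^{-\omega(1)}$.

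Finally, perform this second sampling one edge at a time. If a cluster grew beyond $\ell$ nodes without containing a big cluster, then at some stage a cluster would have size in $(\ell,2\ell]$. Bound (8) holds at every stage, so this has probability $O(h^2e^{-c\ell})$. ∎

**Proof of Lemma 6.** We may assume that $n_0$ is large.

*Construction.* Let $g$ be the least integer with $\lambda^g\le n_0^{-4}$. Choose $r=\Theta(\log n_0)$ so that the bound in Lemma 7(a) at $j=r$ is at most $n_0^{-14}$. Put
$$P_0=n_0^{10},\qquad D=n_0^{12}\Delta^r,\qquad P_1=n_0^4D^2.$$
Take $Q$ with $P_0$ *link ports* and $P_1$ *leaf ports*. Note that $\ell=n_0^{o(1)}$. Replace each node $v$ of $\mathcal N$ by a copy $Q_v$, called its *hub*. Clusters below are taken within hubs. Call a hub node *good* if its cluster has more than $r$ nodes. This depends only on its ball of radius $r$.

For each edge $uv$ of $\mathcal N$, join unused link ports of $Q_u$ and $Q_v$ by new paths of $2g+1$ edges. A path is *open* if all its edges are live and both its ends are good. These events are independent, with probabilities between $c\lambda^{2g}$ and $n_0^{-8}$. The probabilities can be computed exactly in time $2^{O(r)}$ by following all branches of the two explorations. Add paths until the probability that at least one is open is within $n_0^{-5}$ of the probability of $uv$. This takes $O(n_0^8\log n_0)$ paths per edge, so there are enough ports.

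Let $o$ be the seed of $\mathcal N$. Attach a new leaf to each leaf port of $Q_o$. Attach either one seed or $\lceil C\log n_0\rceil$ seeds, each by a single edge, to distinct unused link ports of $Q_o$. The resulting graph has maximum degree $\Delta$ and $n\le2n_0h$ nodes.

Let $\mathcal E$ be the event that some seed has a live edge to a good port. A cluster of at most $r$ nodes contains at most one port. Part (a) therefore follows from Lemma 7(a,b).

*The panel.* The node $v$ *owns* $Q_v$ and the nearest $g$ interior nodes of each path ending there. The node $o$ also owns the leaves and seeds. The *anchor* of a tested node is the node itself if it lies in a hub. Otherwise it is the port in its owner's hub from which it hangs.

For each $a\in A$, list its owner. Set $\zeta_a=1$ if its anchor is good and the segment from $a$ to the anchor is live. If the owner is $o$, also set $\zeta_a=1$ when $a$ is a seed, or lies in a cluster of at most $r$ nodes that has a live edge to a seed. Otherwise set $\zeta_a=0$.

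Bits with different owners depend on disjoint sets of edges. For owners other than $o$, they indicate increasing events of probability at most $\theta+o(1)$. By Harris's inequality, the panel is $(\theta+o(1))$-bounded. For (c), test the copy of the special node of Lemma 7(b) in each hub $Q_v$ with $v\in A^0$.

*The simulated cascade.* Call a path *watched* if one of its ends is within distance $2r$ of an anchor in the same hub. There are at most $n_0$ watched paths. Declare $uv$ live if one of its unwatched paths is open, and let $X^0$ be the resulting cascade on $\mathcal N$. These edge states are independent of the bits and of $\mathcal E$. Their law is within total variation $O(n_0^{-3})$ of the intended law, and we absorb this difference into the error.

Condition on $\mathcal E$. Except with probability $O(n_0^{-3})$, the following hold.

1. Every hub has exactly one cluster with more than $\ell$ nodes, its *giant*.
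2. Every good link port and every good anchor lies in a giant.
3. Every watched path has a dead edge among its first $g$ edges and among its last $g$ edges.

A non-giant cluster containing a link port then has at most $r$ nodes, so it contains no other port and passes infection no further. Hence the giant of $Q_v$ is infected exactly when $X^0_v=1$. A tested node cannot be infected from the far end of a watched path. It follows that $X_a=\zeta_aX^0_v$ for each $a\in A$ with owner $v$, that is, $X_A=\mathcal O$.

*The prevalence.* Let $\mathcal D$ consist of the edges of $Q$ in balls of radius $r$ about link ports, or about positions used as anchors in any hub. Then $|\mathcal D|\le2P_0\Delta^{r+1}$.

Let $T_v$ count the nodes of $Q_v$ in clusters larger than $\ell$, and let $T_v^*$ be the same count after deleting $\mathcal D$. Changing one edge changes this count by at most $2\ell$, so $0\le T_v-T_v^*\le2\ell|\mathcal D|$.

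Call an untested leaf *free* if its port is counted by $T_o^*$. Let $\xi$ count the free leaves whose edges are live, and define
$$Z^*=\sum_vX^0_vT^*_v+\xi.$$
The variables $T_v^*$ for $v\ne o$ are identically distributed. They and the pair $(T_o^*,\xi)$ are mutually independent, and jointly independent of the bits, $\mathcal E$ and the simulated edge states. Since $X^0_o=1$, the conditional law of $Z^*$ depends only on $Z^0$, as required.

Put $w=\mathbb ET_v$, without conditioning. Lemma 7(a,b) gives $w\ge ch$, so $n\le Cn_0w$. By the bounded differences inequality, all $T_v$ are within $h^{2/3}$ of $w$, except with probability $h^{-\omega(1)}$. In that case
$$|Z^*-wZ^0|\le n_0h^{2/3}+D+P_1\le w.$$

It remains to compare $Z$ with $Z^*$. On events 1–3, the difference $Z-Z^*$ counts only the following nodes: seeds, path nodes, tested leaves, nodes of non-giant clusters at link ports, nodes removed from the giants by deleting $\mathcal D$, and leaves attached to the latter. Thus
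$$0\le Z-Z^*\le O\big((g+r)n_0P_0+n_0\ell|\mathcal D|\big)\le D.$$

The leaf ports are good independently, each with probability at least $c$. The expected number that are good but lie in clusters of at most $\ell$ nodes is $O(n_0^{-14}P_1)$. By the Chernoff and Markov inequalities, and because $n_0+2\ell|\mathcal D|=o(P_1)$, there are at least $cP_1$ free leaves, except with probability $O(n_0^{-3})$.

Condition on everything except the edges of the free leaves. This fixes events 1–3, the test results and $Z-Z^*$, while $\xi$ is binomial. By Lemma 1(b), replacing $Z$ by $Z^*$ changes the joint law by at most $CD/\sqrt{P_1}+O(n_0^{-3})=O(n_0^{-2})$. This proves (b). ∎
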